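\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Black-Box Lower Bounds and the Limits of Max-Strategy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this article we prove lower bounds for computing least fixpoints of maxima of monotone and order-concave operators, the problem that Gawlitza and Seidl solve by max-strategy iteration. At an accuracy that is inverse polynomial in the number $|\Sigma|$ of strategies, every black-box algorithm needs $\Omega(|\Sigma|)$ accesses to the operators in the worst case, even if it is randomized and can solve convex programs over them exactly. For $2n+1$ equations with $n$ binary maxima and values in $[-3,3]$, the complexity at backward error $\eps$ is $\min\{2^n,1/\eps\}$, up to factors polynomial in $n$ and $\log(1/\eps)$. We also show that order-concavity cannot be relaxed in this model. Through sums, affine substitutions, and concave operators, every continuous monotone operator that lacks it generates single equations without any maximum that need $\Omega(\eps^{-1/2})$ accesses. In the order-concave case, polylogarithmically many suffice.
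\end{abstract}

\section{Introduction}

\subsection{Motivation}

A template-based static analysis looks for the smallest bounds on a given list of expressions that together form an inductive invariant. These bounds are the least solution of a system
\begin{align}\label{eq:system}
  x_i=e_{i1}(x)\vee\cdots\vee e_{ik_i}(x), && i=1,\ldots,d,
\end{align}
where $\vee$ denotes the maximum and the \emph{pieces} $e_{ij}$ are monotone. Gawlitza and Seidl~\cite{GS} solve such systems when every piece is \emph{order-concave}, that is, concave along all directions with non-negative entries. This covers the semidefinite relaxation of quadratic templates. A \emph{strategy} selects one piece in each equation, so there are $|\Sigma|=k_1\cdots k_d$ strategies. Their algorithm moves from one strategy to the next. Up to a polynomial factor, it performs at most $|\Sigma|$ steps \cite[Theorem~1]{GS}.

One may hope to improve this result in two directions. Firstly, $|\Sigma|$ is exponential in the number of pieces, whereas the runs reported in~\cite{GS} have linear length. A long run of their algorithm would not settle the matter, because another algorithm might use convex optimization more cleverly. Secondly, order-concavity is already weaker than concavity. A still larger class of pieces would admit more precise relaxations.

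\subsection{Main Contribution}

We show that both directions are closed for algorithms that access the pieces through an oracle. Our oracle is generous. It solves exactly any compact optimization problem with constraints of the form $v\le e_{ij}(y)$, and it charges one unit for each such constraint. The task is modest: the algorithm has to decide whether one variable of the least solution is at most $1$. It may err if adding $\eps$ to all right-hand sides changes the answer. We prove the following lower bounds, all of which allow randomization.

\begin{enumerate}
\item For all arities $k_1,\ldots,k_n\ge2$, systems with these maxima and one further equation require cost $(|\Sigma|-1)/3$ once $\eps\le(6|\Sigma|)^{-3}$. Deterministic algorithms need $|\Sigma|-1$. All pieces are concave, and all but one are known to the algorithm (Theorem~\ref{t:arity}).
\item For $n$ binary maxima, $2n+1$ equations, and every $\eps\in(0,1]$, the cost is at least $\frac13\big(\min\{2^n,\,1/(128n(n+1)\eps)\}-1\big)$ (Theorem~\ref{t:binary}).
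\item Let $g$ be any continuous monotone operator on a cube that is not order-concave. Single equations without maxima, built from affine copies of $g$ and one concave operator, require cost $\Omega(\eps^{-1/2})$ (Theorem~\ref{t:class}).
\end{enumerate}

For order-concave pieces with values in $[-B,B]$, we give a randomized algorithm that needs only approximate values of the pieces. It runs in time $\min\{|\Sigma|,B/\eps\}$ up to a polynomial factor (Theorem~\ref{t:upper}). The first two bounds are therefore tight up to such factors. In particular, for binary maxima the better of Kleene iteration and strategy iteration is optimal in this sense at every accuracy. Moreover, among the classes of continuous monotone operators that contain the concave ones and are closed under non-negative combinations and monotone affine substitutions, the order-concave operators form the largest one whose strategies can be evaluated with polynomially many queries (Corollary~\ref{c:class}).

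Both obstacles have counterparts for explicit inputs. Under the strong exponential time hypothesis, systems whose pieces are linear programs cannot be solved in time $|\Sigma|^{1-\delta}$ times a polynomial (Theorem~\ref{t:seth}). One occurrence of any efficiently computable monotone $C^3$ operator that is not order-concave, added to a linear program, makes the evaluation of a single strategy NP-hard (Theorem~\ref{t:np}).

\subsection{Related Work}

Friedmann~\cite{Fri} and Fearnley~\cite{Fea} prove exponential lower bounds for particular improvement rules on parity games and Markov decision processes. These bounds say nothing about other algorithms. Gawlitza and Monniaux~\cite{GM} prove $\Pi_2^p$-completeness when exponentially many pieces are encoded by one formula. Our systems list their pieces, and those of Theorem~\ref{t:binary} have only $3n+1$ of them. Monniaux and Seidl~\cite{MS} replace mathematical optimization inside max-strategy iteration by other iterations, and they study certificates of optimality.

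The closest oracle result is due to Etessami, Papadimitriou, Rubinstein, and Yannakakis \cite[Section~2]{EPRY}. They show that least fixpoints of arbitrary monotone functions are hard already in dimension one. We need such hardness from a few concave pieces, without wasting strategies or accuracy.

Several of our ingredients are known. Hiding a small dent in a function is a standard argument of information-based complexity~\cite{NY}. Repeated folding and the piecewise linear parabola appear in the work of Telgarsky~\cite{Tel} and Yarotsky~\cite{Yar}. Using a known sum to simulate negation by monotone operations resembles Berkowitz's treatment of slice functions~\cite{Ber}. The polytope in Section~\ref{ss:np} follows Pardalos and Vavasis~\cite{PV} and Matsui~\cite{Mat}.

The operators that we evaluate in Section~\ref{ss:eval} are contractions for the maximum norm in logarithmic coordinates. Fixpoints of such contractions can be approximated with polynomially many queries~\cite{CLY} and, by a recent result of OpenAI presented by Fearnley~\cite{Fea26}, in polynomial time. We therefore do not regard the tractability of a single strategy as our contribution. We give a direct proof because it needs only the ellipsoid method and inexact function values.

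\subsection{Structure}

Section~\ref{s:prelim} fixes the notation and the oracle model. The lower bounds in terms of the number of strategies are proven in Section~\ref{s:strategies}. In Section~\ref{s:beyond} we leave the class of order-concave operators. Section~\ref{s:upper} contains the matching algorithm, and Section~\ref{s:conclusion} some open questions.

\section{Preliminaries}\label{s:prelim}

\paragraph{Vectors.}
We order $\R^d$ component-wise and write $\vee$ and $\wedge$ for the component-wise maximum and minimum. A scalar that occurs in place of a vector stands for the constant vector. A point $x$ is a \emph{pre-fixpoint} of $f$ if $x\le f(x)$, and a \emph{post-fixpoint} if $x\ge f(x)$.

\paragraph{Morcave Operators.}
A function $e$ is \emph{order-concave} if it is concave on every segment whose end points are comparable. Following~\cite{GS}, we call $e$ \emph{morcave} if it is monotone and order-concave, and \emph{mcave} if it is monotone and concave.

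\begin{example}\label{ex:or}
On $[0,1]^2$, the function $x_1+x_2-x_1x_2$ is morcave but not concave. The function $x_1x_2$ is monotone but not order-concave.\qed
\end{example}

\paragraph{Bounded Systems.}
A \emph{bounded system} $\E$ consists of equations~\eqref{eq:system}, a bound $B\ge1$, and an initial point $z\in[-B,B]^d$. Its pieces are monotone functions from $\{x\mid x\ge z\}$ to $[-B,B]$. We write $f$ for the vector of right-hand sides and require $z\le f(z)$. For a strategy $\sigma$, we write $f_\sigma$ for the vector of selected pieces.

The algorithm of~\cite{GS} is initialized through additional constant alternatives such as $-\infty$. We do not count these in $|\Sigma|$. A constant is never selected again after it has been left, so they contribute only a polynomial factor to the number of steps.

\paragraph{Accuracy.}
For $\lambda\in[0,1]$, let $\mu_\lambda$ be the least fixpoint of $f+\lambda$ above $z$. By the Knaster--Tarski theorem, it exists and lies below every post-fixpoint $x\ge z$ of $f+\lambda$. The least solution of $\E$ is $\mu_0$. For $\eps\in(0,1]$, an \emph{$\eps$-solution} is a point $x\ge z$ with
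\begin{align*}
  f(x)\le x\le\mu_\eps.
\end{align*}
It is thus an inductive invariant that is least up to a backward error of $\eps$.

We call $\E$ \emph{unsafe} if the first component of $\mu_0$ exceeds $1$, and \emph{$\eps$-safe} if the first component of $\mu_\eps$ is at most $1$. The \emph{$\eps$-threshold problem} is to distinguish these two cases. Every $\eps$-solution decides it, because it lies between $\mu_0$ and $\mu_\eps$.

\paragraph{Queries.}
A black-box algorithm is given $d$, the arities, $B$, $z$, and $\eps$. A \emph{query of cost $c$} names pieces $e^1,\ldots,e^c$, possibly with repetitions. It also names a compact set of tuples $(y_1,v_1,\ldots,y_c,v_c)$ with $y_l\ge z$ and $v_l\in\R$, and a continuous objective on this set. The tuples may have auxiliary components. The oracle maximizes the objective subject to
\begin{align*}
  v_l\le e^l(y_l), && l=1,\ldots,c.
\end{align*}
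It reports infeasibility or returns the lexicographically least maximizer, together with the germ of each $e^l$ at $y_l$. The pieces in our lower bounds are continuous, so the answer is well defined. Computation between queries is free.

The value and all supergradients of a concave piece at a given point cost $1$. The greatest pre-fixpoint of $f_\sigma$, which is the value of a strategy in~\cite{GS}, costs $d$. A query may also mix pieces of different strategies.

\section{The Number of Strategies}\label{s:strategies}

In this section we construct systems with $|\Sigma|-1$ places at which a small change of one piece creates an invariant. We first record why this suffices.

\subsection{Hiding an Invariant}

\begin{definition}[Hiding Family]
Bounded systems $\E_0,\ldots,\E_{N-1}$ with continuous pieces form an \emph{$\eps$-hiding family} if the following conditions hold:
\begin{enumerate}
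\item They differ only in one piece, which is $e_m$ in $\E_m$, and $e_m\le e_0$ for all $m$.
\item The closures of the sets $R_m=\{x\mid e_m(x)<e_0(x)\}$, $0<m<N$, are pairwise disjoint.
\item $\E_0$ is unsafe, and all other $\E_m$ are $\eps$-safe.\qed
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:hide}
An algorithm that solves the $\eps$-threshold problem on an $\eps$-hiding family of size $N$ with error probability at most $1/3$ has expected cost at least $(N-1)/3$ on $\E_0$. If it never errs, its cost is at least $N-1$.
\end{lemma}

\begin{proof}
Fix the random bits. We say that the run on $\E_0$ \emph{touches} $m$ if one of the returned points $y_l$ lies in the closure of $R_m$. Assume that it does not touch $m$. Passing from $\E_0$ to $\E_m$ shrinks the feasible set of each query, but keeps the returned tuple feasible and the returned germs unchanged. By induction, the two runs are identical. Hence $m$ is touched with probability at least $2/3-1/3$, and always if the algorithm never errs. A run of cost $c$ touches at most $c$ indices.\qed
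\end{proof}

\begin{remark}
The argument also applies to certificates. A list of queries whose answers on $\E_0$ exclude all other $\E_m$ has cost at least $N-1$, even if it is chosen with full knowledge of $\E_0$.\qed
\end{remark}

\subsection{Binary Maxima}\label{ss:binary}

Let $n\ge1$ and $w=2^{-n}$. We use the variables $a_0,\ldots,a_n,b_1,\ldots,b_n$, of which $a_0$ is the first, and the constant $b_0=0$. The equations
\begin{align}\label{eq:chain}
  a_k=a_{k-1}\vee(b_{k-1}+2^{-k}),\qquad
  b_k=a_{k-1}\wedge(b_{k-1}+2^{-k}),\qquad k=1,\ldots,n,
\end{align}
describe a balance on which the weights $\frac12,\frac14,\ldots$ are put, each on the lighter pan. They have $2^n$ strategies. Let $x(t)$ be their unique solution with $a_0=t$. It is monotone in $t$. We define the affine functions
\begin{align*}
  u_k=a_{k-1}-b_{k-1}-2^{-k},\qquad v_k=a_{k-1}+b_{k-1}+2^{-k},
\end{align*}
and put $u=(u_1,\ldots,u_n)$.

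\begin{lemma}\label{l:chain}
Let $t\in[0,1]$. The following statements hold at $x(t)$:
\begin{enumerate}
\item $v_k=t+1-2^{-k}$, $\;2a_k=v_k+|u_k|$, and $0\le b_k\le a_k\le2$.
\item $u_1=t-\frac12$ and $u_{k+1}=|u_k|-2^{-k-1}$.
\item $|u_k|$ is the distance from $t$ to the nearest odd multiple of $2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a_k+b_k=v_k$ and $a_k-b_k=|u_k|$. This gives the first two statements by induction. The third is clear for $k=1$. If $y$ is a nearest odd multiple of $2^{-k}$, then one of $y\pm2^{-k-1}$ is a nearest odd multiple of $2^{-k-1}$. Its distance from $t$ is $\big||t-y|-2^{-k-1}\big|=|u_{k+1}|$.\qed
\end{proof}

The $u_k$ oscillate with slopes $\pm1$, although every variable is monotone in $t$. The next lemma feeds them back into $a_0$ without a further maximum.

\begin{lemma}\label{l:drift}
Let $D:\R^n\to\R$ be convex and $1$-Lipschitz in each argument. Then
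\begin{align*}
  e_D=\frac1{2n}\Big(\sum_{k=1}^n(2a_k+v_k-2+2^{1-k})-D(u)\Big)
\end{align*}
is mcave, and $e_D(x(t))=t+(\|u\|_1-D(u))/(2n)$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Concavity is clear. Increasing $a_{k-1}$ or $b_{k-1}$ by $\delta\ge0$ increases $v_k$ by $\delta$ and changes $D(u)$ by at most $\delta$. Hence $e_D$ is monotone. The formula follows from Lemma~\ref{l:chain}.\qed
\end{proof}

For $0<m<2^n$, let $s^m\in\{-1,0,1\}^n$ be the sign vector of $u$ at $x(mw)$. By Lemma~\ref{l:chain}, exactly one entry of $s^m$ is zero. Starting from this entry, the recursion $u_k=s^m_k(u_{k+1}+2^{-k-1})$ recovers $u_1$ and thus $m$. The vectors $s^m$ are therefore distinct.

\begin{example}
For $n=2$ and $t=\frac14,\frac12,\frac34$, the vectors $u$ are $(-\frac14,0)$, $(0,-\frac14)$, and $(\frac14,0)$. These are the three places at which one of the four strategies takes over from another.\qed
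\end{example}

Let $\theta=w/32$. For $y\in\R$, we put
\begin{align*}
  \varphi(y)=\max\Big\{\frac w2,\ \frac{|y|}2+\frac{3w}8,\ |y|\Big\},\qquad
  \ell_0(y)=\frac w2,\qquad \ell_{\pm1}(y)=\pm y.
\end{align*}
The three functions $\ell_s$ lie below $\varphi$. We define
\begin{align*}
  D_0(u)&=\sum_k\varphi(u_k)-\frac w2-\theta,&
  D_m(u)&=D_0(u)\vee\Big(\sum_k\ell_{s^m_k}(u_k)-\frac w2+\theta\Big).
\end{align*}
These functions satisfy the assumptions of Lemma~\ref{l:drift}. Let $\E_m$ consist of~\eqref{eq:chain} and the equation $a_0=e_{D_m}$, with every piece $e$ replaced by $e\wedge3$. The initial point is $x(0)$. Every piece is a minimum of finitely many monotone affine functions. The cut-off at $3$ is inactive at $x(t)$ for $t\in[0,1]$.

\begin{lemma}\label{l:binary}
The systems $\E_0,\ldots,\E_{2^n-1}$ form an $\eps$-hiding family with $B=3$ whenever $\eps\le2^{-n}/(64n(n+1))$.
\end{lemma}

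\begin{proof}
We have $e_{D_m}\le e_{D_0}$. On the closure of $R_m$, we have $\sum_k(\varphi-\ell_{s^m_k})(u_k)\le2\theta$, so each summand is at most $w/16$. Using the middle term of $\varphi$, we obtain
\begin{align}\label{eq:region}
  |u_k|\le\frac{3w}8\ \text{ if }s^m_k=0,\qquad
  s^m_ku_k\ge\frac{5w}8\ \text{ if }s^m_k\ne0.
\end{align}
Since the $s^m$ are distinct, the closures are disjoint.

Next, we show that $e_{D_0}(x(t))>t$ for all $t\in[0,1]$. Observe that $\varphi(y)-|y|\le\frac12\max\{0,w-|y|\}$. Let $t$ lie between two consecutive multiples of $w$, at distances $\delta$ and $w-\delta$. By Lemma~\ref{l:chain}, $|u_k|<w$ is possible only if $|u_k|$ is the distance to one of these two points and that point is an odd multiple of $2^{-k}$. Each point has this property for at most one $k$. Therefore
\begin{align*}
  \|u\|_1-D_0(u)\ge\frac w2+\theta-\frac{w-\delta}2-\frac\delta2=\theta>0.
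\end{align*}
At $x(0)$ we have $|u_k|\ge w$ for all $k$. By~\eqref{eq:region}, $x(0)$ lies in no $R_m$. It is thus a pre-fixpoint for every $\E_m$, and all pieces are non-negative above it. A solution of $\E_0$ with $a_0=t\in[0,1]$ would equal $x(t)$, which we have just excluded. Hence $\E_0$ is unsafe.

Finally, let $m>0$. At $x(mw)$ we have $\sum_k\ell_{s^m_k}(u_k)=\|u\|_1+w/2$, and thus $e_{D_m}\le mw-\theta/(2n)$. Add $k\eps$ to $a_k$ and $b_k$, for all $k$. This leaves $u$ unchanged and increases $e_{D_m}$ by $n\eps$. Since $(n+1)\eps\le\theta/(2n)$, the new point is a post-fixpoint of $f+\eps$. Its first component is $mw<1$, so $\E_m$ is $\eps$-safe.\qed
\end{proof}

For larger $\eps$, we apply the lemma to the greatest $n'\in\{1,\ldots,n\}$ with $2^{n'}\le1/(64n(n+1)\eps)$ and add unused equations. If there is no such $n'$, the bound below is negative. With Lemma~\ref{l:hide}, we obtain our first main result:

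\begin{theorem}\label{t:binary}
Let $n\ge1$, $\eps\in(0,1]$, and $T=\min\{2^n,\,1/(128n(n+1)\eps)\}-1$. Consider bounded systems with $B=3$, mcave pieces, and $2n+1$ equations, of which $n$ have two pieces and the others one. The $\eps$-threshold problem for these systems requires cost $T$ deterministically, and expected cost $T/3$ with error probability $1/3$.\qed
\end{theorem}

\subsection{Maxima of Arbitrary Arity}

For other arities we use a second construction, in which the maxima add up to an approximation of a parabola. The hidden piece cancels this parabola. We state this step separately, since we need it again in Section~\ref{s:beyond}.

\begin{lemma}\label{l:dent}
Let $N\ge2$, $w=1/N$, and $\theta=w^2/36$. Let $c:[0,1]\to\R$ be $\Lambda$-Lipschitz, where $\Lambda\ge1$, and let $c(t)-t^2$ be convex. Assume that $G\ge c-\theta$ on $[0,1]$ and $G(mw)\le c(mw)+\theta$ for $0<m<N$. Put
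\begin{align*}
  h_0(t)&=\Lambda t-c(t)+2\theta,&
  h_m(t)&=h_0(t)\wedge\big(h_0(t)+(t-mw)^2-4\theta\big)
\end{align*}
for $0<m<N$, and $F_m=(G+h_m)/\Lambda$ for $0\le m<N$. Then:
\begin{enumerate}
\item All $h_m$ are mcave, and $h_m(t)=h_0(t)$ if $|t-mw|\ge w/3$.
\item $F_0(t)>t$ on $[0,1]$, and $F_m(mw)\le mw-\theta/\Lambda$ for $0<m<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h_0$ is mcave. For $m>0$, both arguments of the minimum are concave, and $4\theta=(w/3)^2$. Thus $h_m$ is concave and agrees with the monotone function $h_0$ near $1$, so it is monotone. The second statement follows by substitution.\qed
\end{proof}

Let $k_1,\ldots,k_n\ge2$ and $N=k_1\cdots k_n$. For $i=0,\ldots,n$, divide $[0,1]$ into $k_1\cdots k_i$ equal \emph{cells of level $i$}. Let $A_i$ be the function that interpolates $t^2$ linearly on each of these cells. In particular, $A_0(t)=t$.

Each cell of level $i-1$ has $k_i$ subcells. We number them from left to right in the first cell, from right to left in the second, and so on. On each cell of level $i-1$, let $C_{ij}$ be the affine function that agrees with $A_i$ on the $j$-th subcell.

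\begin{lemma}\label{l:chords}
The functions $e_{ij}(t)=C_{ij}(t)-2A_{i-1}(t)+4t$ are well defined, continuous, and mcave on $[0,1]$, with values in $[-1,3]$. They satisfy $\bigvee_je_{ij}(0)=0$ and
\begin{align}\label{eq:telescope}
  \sum_{i=1}^n2^{n-i}\bigvee_{j=1}^{k_i}e_{ij}(t)=A_n(t)+(3\cdot2^n-4)t.
\end{align}
\end{lemma}

\begin{proof}
Let two cells of level $i-1$ and width $W$ meet at $y$. Their $j$-th subcells are mirror images $[y-\beta,y-\alpha]$ and $[y+\alpha,y+\beta]$, where $0\le\alpha<\beta\le W$. Both extended chords take the value $y^2-\alpha\beta$ at $y$, so $C_{ij}$ is continuous. Its slope increases at $y$ by $2(\alpha+\beta)\le4W$, whereas the slope of $A_{i-1}$ increases by $2W$. Hence $e_{ij}$ is concave. It is monotone because all chords have slopes in $[0,2]$. Its values at $0$ and $1$ give the stated range.

Since $A_i$ is convex, we have $\bigvee_jC_{ij}=A_i$. Thus $\bigvee_je_{ij}=A_i-2A_{i-1}+4t$, and the sum telescopes.\qed
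\end{proof}

Let $G$ be the function~\eqref{eq:telescope}, $c(t)=t^2+(3\cdot2^n-4)t$, and $\Lambda=3\cdot2^n$. Then $G\ge c$, with equality at the multiples of $1/N$, so Lemma~\ref{l:dent} applies. Let $\E_m$ be the following system, with first variable $x_0$ and initial point $0$:
\begin{align*}
  x_0&=3\wedge\frac1\Lambda\Big(\sum_{i=1}^n2^{n-i}x_i+h_m(x_0\wedge1)\Big),&
  x_i&=\bigvee_{j=1}^{k_i}e_{ij}(x_0\wedge1)\quad(1\le i\le n).
\end{align*}
A solution of $\E_0$ with $x_0\le1$ would satisfy $x_0=F_0(x_0)$. Hence $\E_0$ is unsafe. For $m>0$, the point with $x_0=mw$ and $x_i=\bigvee_je_{ij}(mw)+\eps$ is a post-fixpoint of $f+\eps$ as soon as $2\eps\le\theta/\Lambda$. Since $2^n\le N$, this holds for $\eps\le(6N)^{-3}$. The sets $R_m$ lie in the disjoint slabs $|x_0-mw|\le w/3$. We have thus found an $\eps$-hiding family of size $N$.

\begin{theorem}\label{t:arity}
Let $k_1,\ldots,k_n\ge2$. Consider bounded systems with $B=3$, mcave pieces, and arities $1,k_1,\ldots,k_n$. For $\eps\le(6|\Sigma|)^{-3}$, their $\eps$-threshold problem requires cost $|\Sigma|-1$ deterministically, and expected cost $(|\Sigma|-1)/3$ with error probability $1/3$.\qed
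\end{theorem}

\subsection{Explicit Systems}

An algorithm that reads the description of a piece is not bound by Lemma~\ref{l:hide}. The exponent of $|\Sigma|$ nevertheless remains $1$ under the strong exponential time hypothesis (SETH)~\cite{IP}. This hypothesis states that for every $\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. An \emph{LP-piece} is a function $x\mapsto\sup\{c^\top y\mid Ay\le b(x)\}$ with rational data and $b$ monotone and affine (cf.~\cite[Section~5.3]{GS}).

Take a formula with $p$ non-empty clauses over the variables $\xi_1,\ldots,\xi_{n-1}$. We use the equations~\eqref{eq:chain} and $w=2^{-n}$. For $k\le n$, we define the monotone affine functions
\begin{align*}
  L_{\xi_k}=a_k+b_{k-1}-1+2^{1-k},\qquad L_{\neg\xi_k}=a_k+a_{k-1}-1+2^{-k}.
\end{align*}
By Lemma~\ref{l:chain}, their values at $x(t)$ are $t+\max\{0,-u_k\}$ and $t+\max\{0,u_k\}$. We add the equation $a_0=0\vee e$, where $e$ is the LP-piece
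\begin{align*}
  e=\frac1{p+2}\Big(L_{\xi_n}+L_{\neg\xi_n}+\sum_{\text{clauses }C}\ \bigwedge_{l\in C}L_l-\frac w2\Big).
\end{align*}

\begin{lemma}
The least solution over $\R\cup\{\pm\infty\}$ has $a_0\le1$ if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, put $u_n=0$ and $u_k=\pm(u_{k+1}+2^{-k-1})$, with the positive sign if $\xi_k$ is true. By induction, $0<|u_k|<2^{-k}$ for $k<n$. These are the values of $u$ at $x(t)$ for $t=u_1+\frac12\in(0,1)$. We get $e(x(t))<t$, so $x(t)$ is a post-fixpoint.

Now let the formula be unsatisfiable and $t\in[0,1]$. Make $\xi_k$ true if $u_k>0$. Some clause is false, and it contributes $t+|u_k|$ for some $k<n$. By Lemma~\ref{l:chain}, $|u_k|+|u_n|\ge w$. Hence $e(x(t))>t$, and no solution has $a_0\le1$.\qed
\end{proof}

The system has $2^{n+1}$ strategies and is constructed in polynomial time. Besides NP-hardness, which is left open in \cite[Section~5.3]{GS}, this gives:

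\begin{theorem}\label{t:seth}
Assume SETH and let $\delta>0$. No algorithm decides in time $|\Sigma|^{1-\delta}$ times a polynomial in the input length whether a given variable is at most $1$ in the least solution of a system of LP-pieces.\qed
\end{theorem}

\section{Beyond Order-Concavity}\label{s:beyond}

We now fix a continuous monotone function $g:[0,1]^p\to\R$ that is not order-concave. All systems in this section consist of one equation with one piece, and their initial point is $0$. Solving them amounts to evaluating a single strategy.

\subsection{Continuous Operators}

A \emph{$g$-sum} is a finite sum $G(t)=\sum_l\alpha_l\,g(a_l+tv_l)$ on $[0,1]$, where $\alpha_l\ge0$, $v_l\ge0$, and all arguments lie in $[0,1]^p$.

\begin{lemma}\label{l:smooth}
There is a Lipschitz function $c:[0,1]\to\R$ such that $c(t)-t^2$ is convex and $c$ is a uniform limit of $g$-sums.
\end{lemma}

\begin{proof}
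Choose $x\le y$ such that $\phi(s)=g(x+s(y-x))$ is not concave on $[0,1]$. By continuity, concavity fails at three points of $[0,1)$. Let $\omega$ be a smooth probability density with support in $(0,\eta)$, and let $\bar\phi(s)=\int\phi(s+r)\omega(r)\,dr$ for $s\in[0,1-\eta]$. For small $\eta$, the smooth function $\bar\phi$ violates concavity at the same three points. Hence $\bar\phi''>0$ on some interval $[s_0,s_0+s_1]$ with $s_1>0$. Put $c(t)=\alpha\bar\phi(s_0+s_1t)$, with $\alpha$ so large that $c''\ge2$. The Riemann sums of the integral are $g$-sums, and they converge uniformly to $c$.\qed
\end{proof}

Let $\Lambda\ge1$ be a Lipschitz constant of $c$. It depends only on $g$. For small $\eps$, let $N=\lfloor(36\Lambda\eps)^{-1/2}\rfloor$, so that $\eps\le\theta/\Lambda$ in Lemma~\ref{l:dent}. Choose a $g$-sum $G$ with $|G-c|\le\theta$. By Lemma~\ref{l:dent}, the equations $x=F_m(x\wedge1)$ form an $\eps$-hiding family with values in $[0,2]$. We conclude:

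\begin{theorem}\label{t:class}
Let $g:[0,1]^p\to\R$ be continuous, monotone, and not order-concave. Consider the equations $x=G(x\wedge1)+h(x\wedge1)$ with values in $[0,2]$, where $G$ is a $g$-sum and $h$ is continuous and mcave. Their $\eps$-threshold problem requires expected cost $\Omega(\eps^{-1/2})$ with error probability $1/3$. The constant depends only on $g$.\qed
\end{theorem}

\subsection{One Occurrence of a Smooth Operator}\label{ss:np}

The $g$-sums above may have many terms. If $g$ is smooth, one term suffices and the concave part can be given explicitly. We start with the concave part.

\begin{lemma}\label{l:lp}
From a 3-CNF formula with $n$ variables one can construct in polynomial time an LP-piece $H(t)=t-t^2+\Psi(t)$ with $\Psi(0)\ge9/64$ and $\Psi(1)\le1/2$ such that:
\begin{enumerate}
\item If the formula is satisfiable, then $\Psi(t)=0$ for some $t\in[0,\frac12]$.
\item Otherwise, $\Psi\ge81^{-n}/12$ everywhere.
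\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that each clause has exactly three occurrences of literals. Let $\Pi$ be the polytope of all $\xi_j,y_{jk}\in[0,1]$, $j<k$, such that $y_{jk}\ge\xi_j+\xi_k-1$ and the literals of each clause sum up to at least $1$. Here $\neg\xi_j$ is read as $1-\xi_j$. The polytope contains the constant vector $\frac12$. Put
\begin{align*}
  \tau=\sum_j9^{-j}\xi_j\in[0,\tfrac18],\qquad
  \chi=\sum_j81^{-j}\xi_j+2\sum_{j<k}9^{-j-k}y_{jk}\in[0,\tfrac1{64}].
\end{align*}
We define $H(t)=\min_\Pi(\chi-\tau+\frac14+2t\tau)$. The coefficients of this objective are monotone and affine in $t$. By linear programming duality, $H$ is an LP-piece. Expanding the square shows that
\begin{align*}
  \Psi(t)=\min_\Pi\big((t+\tau-\tfrac12)^2+\chi-\tau^2\big).
\end{align*}
Let $\delta_j=\min\{\xi_j,1-\xi_j\}$. Then $\xi_j-\xi_j^2\ge\delta_j/2$ and $y_{jk}-\xi_j\xi_k\ge-\delta_j$. Since $2\sum_{k>j}9^{-j-k}\le81^{-j}/4$, we get
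\begin{align*}
  \chi-\tau^2\ge\frac14\sum_j81^{-j}\delta_j\ge0.
\end{align*}
The bounds on $\Psi(0)$ and $\Psi(1)$ follow. A satisfying assignment with $y_{jk}=\xi_j\xi_k$ has $\chi=\tau^2$, so $\Psi(\frac12-\tau)=0$. If all $\delta_j<\frac13$, then rounding $\xi$ satisfies every clause. For an unsatisfiable formula, every point of $\Pi$ therefore has some $\delta_j\ge\frac13$.\qed
\end{proof}

\begin{theorem}\label{t:np}
Let $g:[0,1]^p\to\R$ be monotone, of class $C^3$, and not order-concave. Assume that its values at rational points can be computed in time polynomial in the input length and the number of requested bits. Then the $\eps$-threshold problem, with $\eps$ given in binary, is NP-hard for equations
\begin{align*}
  x=\alpha\,g\big(a+(x\wedge1)v\big)+h(x\wedge1)
\end{align*}
with values in $[0,2]$, where $\alpha>0$, $a$, and $v\ge0$ are rational and $h$ is an LP-piece.
\end{theorem}

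\begin{proof}
Some second derivative of $g$ in a non-negative direction is positive. By continuity, there are rational $a$ and $v_0\ge0$ such that $\phi(s)=g(a+sv_0)$ is defined on $[0,1]$ and $\phi''(0)>0$. By Taylor's formula,
\begin{align*}
  \frac{2(\phi(\varrho t)-\phi(0))}{\phi''(0)\varrho^2}
  =\frac{2\phi'(0)}{\phi''(0)\varrho}\,t+t^2+O(\varrho)
\end{align*}
uniformly for $t\in[0,1]$. Given a 3-CNF formula with $n$ variables, let $\theta=81^{-n}/48$, and let $\varrho$ be a small rational multiple of $\theta$. Difference quotients yield $O(n)$ bits of $\phi(0)$, $\phi'(0)$, and $\phi''(0)$ in polynomial time. We thus find rationals $\alpha'>0$, $\beta$, and $\Lambda\ge0$ with $|\alpha'\phi(\varrho t)+\beta-\Lambda t-t^2|\le\theta$ on $[0,1]$. With $H$ from Lemma~\ref{l:lp}, put
\begin{align*}
  F(t)=\frac{\alpha'\phi(\varrho t)+\beta+H(t)-2\theta}{\Lambda+1},\qquad \eps=\frac\theta{\Lambda+1}.
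\end{align*}
Then $(\Lambda+1)(F(t)-t)$ lies between $\Psi(t)-3\theta$ and $\Psi(t)-\theta$. In particular, $F(0)>0$ and $F(1)\le2$, so the equation $x=F(x\wedge1)$ has the required form. If the formula is satisfiable, then $F(t)+\eps\le t$ for some $t\le\frac12$. Otherwise $\Psi\ge4\theta$, and $F(t)>t$ on $[0,1]$.\qed
\end{proof}

\section{A Matching Algorithm}\label{s:upper}

The evaluation of strategies by convex programming in \cite[Section~4.4]{GS} assumes concave pieces. For morcave pieces, the pre-fixpoints need not form a convex set. For instance, the constraint $x_3\le x_1+x_2-x_1x_2$ holds at $(1,0,1)$ and $(0,1,1)$, but not at their midpoint. To show that our bounds are tight, we have to cover this case as well. In this section, the oracle only returns the value of a piece at a rational point, up to a requested error.

\subsection{Evaluating a Strategy}\label{ss:eval}

Let $h:\R_{\ge0}^d\to[\delta,M]^d$ be morcave, where $0<\delta\le1\le M$ are rational. The following argument is classical for concave operators~\cite{Kra}; see also \cite[Section~3.3]{GS}.

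\begin{lemma}\label{l:unique}
Every pre-fixpoint of $h$ lies below every post-fixpoint. In particular, $h$ has exactly one fixpoint $x^*$.
\end{lemma}

\begin{proof}
Let $x\le h(x)$ and $h(y)\le y$. Let $\lambda\in(0,1]$ be maximal with $\lambda x\le y$. Then $y\ge h(\lambda x)\ge\lambda x+(1-\lambda)\delta$, which forces $\lambda=1$. A fixpoint exists by the Knaster--Tarski theorem.\qed
\end{proof}

A tangent of $h$ is an upper bound only at points that are comparable with the point of tangency. We overcome this by averaging $h$ over several scales. Let $K\ge8$ be the least integer with $2^K\ge M/\delta$. Put $r=1/(2K)\le1/16$ and $q=1+r$, so that $q^K<2$. For $k\ge-1$, we define
\begin{align*}
  s_k(x)=q^{-k}h(q^kx)-x,\qquad S=\sum_{k=0}^K2^{-k}s_k,\qquad Q=\{x\ge0\mid S(x)\ge0\}.
\end{align*}
Concavity on the segment from $0$ to $q^kx$ gives
\begin{align}\label{eq:decrease}
  s_{k-1}(x)-s_k(x)\ge q^{-k}r\delta.
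\end{align}
Hence every point of $Q$ has $s_0\ge0$ and is a pre-fixpoint of $h$. The points $\delta/2$ and $x^*/2$ belong to $Q$, since $s_0,\ldots,s_K$ are non-negative there. As $S$ is order-concave, $Q$ contains the segment between any two comparable points of $Q$. As $S_i$ is monotone in every $x_j$ with $j\ne i$, the set $Q$ is closed under $\vee$.

Let $\beta=3q/(1+2q^2)$. Then $1-\beta=r(1+2r)/(3+4r+2r^2)\in[0,3r/8]$.

\begin{lemma}\label{l:tangent}
Let $p\in Q$ have positive components, let $p/q\le y\le qp$, and let $h$ be differentiable at $y,qy,\ldots,q^Ky$. Then $S(y)+S'(y)(\beta p-y)\ge r\delta/4$.
\end{lemma}

\begin{proof}
Let $T_k$ be the tangent of $s_k$ at $y$. Both $qp$ and $p/q$ are comparable with $y$. Therefore
\begin{align*}
  T_k(qp)\ge s_k(qp)=q\,s_{k+1}(p),\qquad T_k(p/q)\ge s_k(p/q)=s_{k-1}(p)/q.
\end{align*}
The point $\beta p$ is the convex combination of $qp$ and $p/q$ with weight $1/(1+2q^2)$ on $qp$. Hence $T_k(\beta p)\ge\frac\beta3(s_{k+1}(p)+2s_{k-1}(p))$. Summing up and omitting the argument $p$ on the right, we get
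\begin{align*}
  \sum_{k=0}^K2^{-k}T_k(\beta p)\ge\frac\beta3\big(3S+2(s_{-1}-s_0)-2^{-K}(s_K-s_{K+1})\big).
\end{align*}
Here $S\ge0$, and $s_{-1}-s_0\ge r\delta$ by~\eqref{eq:decrease}. Monotonicity of $h$ gives $s_K-s_{K+1}\le rM$. The right-hand side is thus at least $\beta r\delta/3\ge r\delta/4$.\qed
\end{proof}

We use the central-cut ellipsoid method \cite[Theorem~3.2.1]{GLS} in the following form. Let $Z\subseteq[0,2M]^d$ be an unknown cube of known radius $\zeta$. Assume that a procedure, given a rational point $c$, either stops or returns a rational vector $\gamma$ with $\gamma^\top(x-c)>0$ for all $x\in Z$. Then the method makes the procedure stop within a number of calls that is polynomial in $d$ and $\log(M/\zeta)$. The bit lengths of the points $c$ obey such a bound as well, and the work between calls is polynomial.

\begin{lemma}\label{l:quarter}
A pre-fixpoint $u\ge x^*/4$ of $h$ can be found with failure probability at most $\pi$ in time polynomial in $d$ and the bit lengths of $\delta$, $M$, and $\pi$.
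\end{lemma}

\begin{proof}
We maintain a point $u\in Q$, initially $u=\delta/2$. For $i=1,\ldots,d$, we search for a point of $Q$ in the box
\begin{align*}
  Y_i=\{y\mid(1-7r/16)u\le y\le qu,\ y_i\ge(1+r/16)u_i\}.
\end{align*}
If we find a point $c$, we replace $u$ by $u\vee c$ and start again. Otherwise we return $u$. Since $u\le M$, there are only polynomially many replacements. It remains to give a polynomial search that succeeds for some $i$ whenever $u\not\ge x^*/4$.

In this case, the segment from $u$ to $u\vee x^*/2$ contains a point $p\in Q$ with $u\le p\le(1+r/2)u$ and $p_i=(1+r/2)u_i$ for some $i$. From $r\le1/16$ we get
\begin{align*}
  q(1-7r/16)\ge1+r/2,\qquad(1-3r/8)(1+r/2)\ge1+3r/32.
\end{align*}
Hence every $y\in Y_i$ satisfies $p/q\le y\le qp$, and $\beta p$ satisfies all inequalities of $Y_i$ with slack at least $\tau=r\delta/64$.

The components of $h$ are monotone and concave along the axes, so their slopes are at most $4M/\delta$ on $\{y\ge\delta/4\}\supseteq Y_i$. On this set, $S$ is therefore $L$-Lipschitz for the maximum norm, where $L=10dM/\delta$. Let $\zeta=\tau/L$ and $Z=\beta p+[-\zeta,\zeta]^d$. Given $c$, we proceed as follows:
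\begin{enumerate}
\item If some inequality of $Y_i$ has slack less than $\zeta$ at $c$, return its inner normal.
\item Otherwise, approximate $S(c)$ within $\tau$. If all components of the approximation are at least $\tau$, then $c\in Q$, and we stop.
\item Otherwise, we know an index $j$ with $S_j(c)<2\tau$. Choose $y$ uniformly in $c+[0,\zeta]^d\subseteq Y_i$, and return $\gamma$ with $\|\gamma-\nabla S_j(y)\|_1\le\tau/(2M)$.
\end{enumerate}
The cut in step~1 is valid because $2\zeta\le\tau$. In step~3, Lemma~\ref{l:tangent} applies almost surely, by Rademacher's theorem. Since $S_j(y)<3\tau$, all $x\in Z$ satisfy
\begin{align*}
  \gamma^\top(x-c)\ge\nabla S_j(y)^\top(\beta p-y)-3\tau\ge16\tau-S_j(y)-3\tau>0.
\end{align*}
The ellipsoid method thus stops in $Y_i$. We abandon a box if the bound on the number of calls is exceeded or $\gamma=0$.

As in~\cite{LSV}, we obtain $\gamma$ from forward differences at the random point, with a step size $\eta$. Fix all coordinates of $y$ but one. Then $S_j$ is a concave $L$-Lipschitz function $\phi$ of this coordinate $s$. Almost everywhere, the difference quotient lies between $\phi'(s+\eta)$ and $\phi'(s)$. The mean of $\phi'(s)-\phi'(s+\eta)$ over an interval of length $\zeta$ is at most $2L\eta/\zeta$. By Markov's inequality, the total error exceeds $\tau/(4M)$ with probability at most $8dLM\eta/(\zeta\tau)$. An $\eta$ of polynomial bit length makes the sum of these probabilities over all calls at most $\pi$. Polynomially many bits of $y$ and of the values of $h$ determine the quotients within another $\tau/(4M)$.\qed
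\end{proof}

\begin{lemma}\label{l:evaluate}
For $\eta\in(0,1]$, a pre-fixpoint $x\ge x^*-\eta$ of $h$ can be found with failure probability at most $\pi$ in time polynomial in $d$ and the bit lengths of $\delta$, $M$, $\eta$, and $\pi$.
\end{lemma}

\begin{proof}
Let $\kappa=\eta/(6M)$, and start with $x=0$. Given a pre-fixpoint $x$, put $x'=(1-\kappa)x$. By order-concavity, the morcave operator $y\mapsto h(x'+y)-x'$ has values in $[\kappa\delta,M]^d$. Its fixpoint is $x^*-x'$. Apply Lemma~\ref{l:quarter} to it, and replace $x$ by the pre-fixpoint $x'+u$. This turns an error $\Delta=\|x^*-x\|_\infty$ into at most $\frac34(\Delta+\kappa M)$. After $O(\log(2M/\eta))$ rounds, the error is at most $\eta/2+3\kappa M=\eta$.\qed
\end{proof}

\subsection{Termination}

Lemma~\ref{l:evaluate} needs a strict pre-fixpoint to start from. We create one by raising the right-hand sides slightly in every step. We choose the initial amount at random, so that raising is unlikely to make an old strategy attractive again.

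Let $\E$ be a bounded system with morcave pieces, and let $N=|\Sigma|$. After a translation, which at most doubles $B$, its initial point is $0$. Divide $[\eps/2,\eps]$ into $\lceil480dBN/\eps\rceil$ equal intervals and choose one uniformly. Divide it into $N+1$ parts of length $\eta$, with end points $\lambda_0<\cdots<\lambda_{N+1}$. Starting from $z_0=0$, iteration $t=0,\ldots,N$ is as follows:
\begin{enumerate}
\item Approximate all pieces at $z_t$ within $\eta/4$. If the resulting approximation of $f(z_t)$ is at most $z_t-\eta/4$, return $z_t$.
\item Otherwise, let $\sigma$ select a largest approximate value in each equation. Put $h(x)=f_\sigma(z_t+x)+\lambda_{t+1}-z_t$.
\item By Lemma~\ref{l:evaluate}, with $\pi=1/(10N)$, compute a pre-fixpoint $x$ of $h$ within $\eps/16$ of its fixpoint. Put $z_{t+1}=z_t+x$.
\end{enumerate}

\begin{lemma}\label{l:termination}
With probability at least $4/5$, this algorithm returns an $\eps$-solution and evaluates no strategy twice.
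\end{lemma}

\begin{proof}
Assume that the first $N$ evaluations succeed. We show by induction that $z_t\le f(z_t)+\lambda_t$ and $z_t\le\mu_\eps$. Both hold for $t=0$. Since $f_\sigma(z_t)\ge f(z_t)-\eta/2$, the values of $h$ lie in $[\eta/2,B+1]^d$, so Lemma~\ref{l:evaluate} applies. The first inequality for $t+1$ follows from $x\le h(x)$. The second follows from Lemma~\ref{l:unique}, because $\mu_\eps-z_t$ is a post-fixpoint of $h$. A returned point is therefore an $\eps$-solution.

Let $\nu_\sigma(\lambda)$ be the greatest non-negative pre-fixpoint of $f_\sigma+\lambda$, if there is any. It is a fixpoint. Let $\Phi_\sigma(\lambda)$ be the sum of its components, or $-1$ if it does not exist. The function $\Phi_\sigma$ is monotone and grows by at most $3dB$ in total. Hence it grows by more than $\eps/16$ on at most $48dB/\eps$ of the intervals. With probability at least $9/10$, no $\Phi_\sigma$ does so on the chosen interval. Assume that this is the case.

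Suppose that $\sigma$ is selected in iterations $t<t'$, and let $\nu=\nu_\sigma(\lambda_{N+1})$. In iteration $t$, the fixpoint of $h$ is $\nu_\sigma(\lambda_{t+1})-z_t$. In iteration $t'$, the point $z_{t'}$ is a pre-fixpoint of $f_\sigma+\lambda_{t'+1}$. Thus
\begin{align*}
  \nu-\eps/8\le\nu_\sigma(\lambda_{t+1})-\eps/16\le z_{t+1}\le z_{t'}\le\nu.
\end{align*}
It follows that
\begin{align*}
  f(z_{t'})\le f_\sigma(\nu)+\eta/2=\nu-\lambda_{N+1}+\eta/2\le z_{t'}-3\eps/8+\eta/2\le z_{t'}-\eta/2.
\end{align*}
The algorithm would thus have returned $z_{t'}$ in step~1. Since there are only $N$ strategies, it returns in one of the $N+1$ iterations.\qed
\end{proof}

For coarse accuracies we use Kleene iteration instead. Starting from $x=0$, approximate $f(x)$ within $\eps/4$. If the approximation is at most $x-\eps/4$, return $x$. Otherwise we know an index $i$ with $f_i(x)>x_i-\eps/2$, and we increase $x_i$ by $\eps/2$. This preserves $x\le\mu_\eps$, so it happens at most $2d(B+1)/\eps$ times. Choosing the better of the two algorithms, we arrive at:

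\begin{theorem}\label{t:upper}
Let a bounded system with morcave pieces and rational $B$ and $z$ be given by an oracle for approximate values. For rational $\eps\in(0,1]$, an $\eps$-solution can be computed with probability at least $4/5$ in time $\min\{|\Sigma|,B/\eps\}$ times a polynomial in the number of pieces and the bit lengths of $B$, $z$, and $\eps$.\qed
\end{theorem}

An approximate value is obtained by rounding the answer to a query of cost $1$, and the number of queries does not depend on $z$. Theorems~\ref{t:binary} and~\ref{t:class} therefore yield the following two characterizations.

\begin{corollary}
For morcave pieces and systems of the shape in Theorem~\ref{t:binary}, the randomized cost of finding an $\eps$-solution is $\min\{2^n,1/\eps\}$, up to an additive constant and factors polynomial in $n$ and $\log(1/\eps)$.\qed
\end{corollary}

\begin{corollary}\label{c:class}
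Let $\mathcal C$ be a class of continuous monotone functions on unit cubes. Assume that it contains all continuous mcave functions and is closed under non-negative linear combinations and under substitution of monotone affine maps between cubes. The bounded systems $x_i=e_i(x\wedge1)$ with $e_i\in\mathcal C$ and initial point $0$ admit a randomized algorithm for $\eps$-solutions of cost polynomial in $d$ and $\log(B/\eps)$ if and only if every member of $\mathcal C$ is order-concave.\qed
\end{corollary}

\section{Conclusion}\label{s:conclusion}

We showed that, at high accuracy, the number of strategies is the black-box complexity of bounded systems with morcave pieces, up to polynomial factors. Neither randomization nor exact convex optimization removes this factor. We also showed that, under the closure properties of Corollary~\ref{c:class}, no larger class of continuous pieces admits an efficient black-box evaluation of strategies. These are worst-case statements. They do not contradict the conjecture of~\cite{GS} that practical instances need only linearly many steps.

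Two questions remain open. We determined the trade-off between strategies and accuracy only for binary maxima. For larger arities, our construction needs $\eps\le(6|\Sigma|)^{-3}$, and we do not know whether a larger $\eps$ would do. Moreover, our upper and lower bounds differ by polynomial factors in the number of pieces and in $\log(1/\eps)$. It would be interesting to know whether the cost of evaluating one strategy has to be paid $|\Sigma|$ times.

\end{document}
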